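\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Tr}{T_{\mathrm{run}}}

\begin{document}

\title{Nearly optimal non-adaptive group testing with several blocks of consecutive positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing finds the positive items in a population by testing subsets, where a test reports whether its subset contains a positive. If the $n$ items are linearly ordered and the positives form one run of at most $d$ items, then $\Theta(d+\log n)$ non-adaptive tests are necessary and sufficient. In this work, we consider noiseless, zero-error, non-adaptive testing when the positives lie in $k\ge2$ blocks of at most $d$ consecutive items. The best previous design for this problem uses $O(k^2d\log(n/d))$ tests.

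We prove that for all $k\ge2$, $d\ge1$ and $n\ge kd$, the minimum number of tests is $\Omega(\Lambda)$ and $O(\Lambda\log k)$, where $\Lambda=\min\{n,\,k^2d\log n/\log(kd)\}$. For every fixed $k\ge2$ it is therefore $\Theta(d\log n/\log(2d))$. The remaining factor $\log k$ does not depend on $d$ or $n$, and for $d=1$ it is the classical gap in combinatorial group testing. We obtain sharper results in two regimes. If $k\ge\log^2d$ and $n$ is polynomial in $kd$, the optimum is $\Theta(\min\{n,k^2d\})$, and a strongly explicit design attains it. If $k=2$, $d\to\infty$ and $\log n\ge d^9$, the optimum is $(1+o(1))\,d\log n/\log d$.
\end{abstract}

\section{Introduction}

\subsection{Group testing}

In group testing, introduced by Dorfman~\cite{dorfman}, an unknown subset of $n$ items is \emph{positive}. A test is a set of items, and its outcome is positive exactly when it contains a positive item. A design is \emph{non-adaptive} if all tests are chosen before any outcome is seen. Its \emph{measurement matrix} has a row for each test and a column for each item. Throughout this work, outcomes are noiseless and one matrix must identify every admissible set of positives.

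When any set of up to $k$ items is admissible, $O(k^2\log n)$ tests suffice. This can be achieved explicitly~\cite{porat}, or with decoding time $\poly(k,\log n)$~\cite{inr}. Conversely, $\Omega(\min\{n,k^2\log n/\log k\})$ tests are needed~\cite{dr,ruzsa,furedi}. The two bounds differ by a factor $\log k$. When $n$ is polynomial in $k$, the design of Kautz and Singleton~\cite{ks} meets the lower bound.

\subsection{Group testing with consecutive positives}

Motivated by the screening of ordered DNA libraries, Colbourn~\cite{colbourn} considered linearly ordered items whose positives form one run of length at most $d$. He showed that the number of non-adaptive tests needed is $\Theta(d+\log n)$. His design has two phases, which are performed simultaneously. One locates the run approximately, and the other resolves the individual items. M\"uller and Jimbo~\cite{mj} improved the first phase. Bui, Cheraghchi, Nguyen and Nguyen~\cite{bcnn} gave designs that decode faster in practice, and also treated runs of known length. Li et al.~\cite{li} studied semiquantitative tests for one run.

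A library may contain several copies of a target, and a population may contain several outbreaks. Bui, Chee, Scarlett and Vu~\cite{bcsv} therefore allowed the positives to lie in up to $k$ blocks of at most $d$ consecutive items. Their zero-error design uses $O(k^2d\log(n/d))$ tests. Related models, in which the positives lie in a few known communities or form an edge of a known hypergraph, are studied in~\cite{niko,im,gls,debonis}.

Thus the costs $d$ and $\log n$ are added for one block, while they are multiplied in the known design for two or more. To the best of our knowledge, it was not known which behavior is correct, even for two blocks.

\subsection{Contributions}

We show that neither behavior is correct in general. For all $k\ge2$, $d\ge1$ and $n\ge kd$, the minimum number of tests lies between $c\Lambda$ and $C\Lambda\log k$, where $c,C>0$ are absolute constants and
\begin{equation}\label{eq:Lambda}
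\Lambda=\min\left\{n,\ \frac{k^2d\log n}{\log(kd)}\right\}.
\end{equation}
The lower bound (Theorem~\ref{thm:lower}) holds even when the positives form $k$ runs. The upper bound (Theorem~\ref{thm:upper}), which is our main contribution, allows arbitrary subsets of the $k$ blocks. It improves on~\cite{bcsv} by a factor of order $\log(kd)/\log k$ when $n\ge d^2$, and its decoding time is $d\cdot\poly(k,\log n)$.

For every fixed $k\ge2$, this determines the optimum as $\Theta(d\log n/\log(2d))$ over the whole range $n\ge kd$. In particular, a bounded number of blocks among $d^{O(1)}$ items can be identified with $O(d)$ tests.

For $d=1$, our bounds are the classical ones, with their gap of $\log k$. We close the gap in two further regimes. When $k\ge\log^2d$ and $n\le(kd)^{O(1)}$, a deterministic and strongly explicit design is optimal up to a constant (Theorem~\ref{thm:explicit}). For two blocks, with $d\to\infty$ and $\log n\ge d^9$, we determine the leading constant (Theorem~\ref{thm:two}). Table~\ref{tbl} compares the results. Our gains are asymptotic: the constants in Theorem~\ref{thm:upper} are large, and we have not optimized them.

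\begin{table}[t]
\centering
\scalebox{.88}{
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Setting & Construction type & Number of tests\\ \hline
Colbourn~\cite{colbourn} & one run, $d\ge2$ & Deterministic, strongly explicit & $\lceil\log\lceil\frac{n}{d-1}\rceil\rceil+2d+1$\\
Bui et al.~\cite{bcnn} & one run & Deterministic, strongly explicit & $2\lceil\log\lceil\frac nd\rceil\rceil+2d$\\
Bui et al.~\cite{bcsv} & $k$ blocks & Deterministic, explicit & $O(k^2d\log\frac nd)$\\ \hline
\textbf{Theorem~\ref{thm:lower}} & $k\ge2$ & Lower bound & $\Omega\big(\min\{n,k^2d\frac{\log n}{\log(kd)}\}\big)$\\
\textbf{Theorem~\ref{thm:upper}} & $k\ge2$ & Random & $O\big(k^2d\frac{\log n}{\log(kd)}\log k\big)$\\
\textbf{Theorem~\ref{thm:explicit}} & $k\ge\max\{2,\log^2d\}$ & Deterministic, strongly explicit & $O\big(k^2d(\frac{\log n}{\log(kd)})^2\big)$\\
\textbf{Theorem~\ref{thm:two}} & $k=2$, $d\to\infty$, $\log n\ge d^9$ & Existence and lower bound & $(1+o(1))\,d\frac{\log n}{\log d}$\\ \hline
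\end{tabular}}
\caption{Zero-error non-adaptive testing with blocks of at most $d$ items, for $n\ge kd$.}
\label{tbl}
\end{table}

\subsection{General idea of the improved algorithms}

Following~\cite{colbourn,bcnn}, we cut the items into super items of size $d$. The direct design tests the first items of all super items with one disjunct matrix, the second items with another, and so on. For fixed $k$, it spends $\Theta(d)$ tests on each bit of the index of a super item. We spend $O(d)$ tests on $\Omega(\log d)$ bits.

To do so, we permute the items of each super item in a way that depends on its index, and pool the items that land in the same position. An item then has exactly one \emph{rival} in every other super item. Each pool is split further according to a short \emph{tag} carried by the items. We show that four choices of permutations and eight tags can separate every item from each of polynomially many other super items. There are two steps. The first uses squared norms as tags, and compresses the index to a very short string. The second treats this tag as a new index, and compresses it to three bits. The cost of the second step is exponential, but its input is now small enough. Finally, we handle $k$ blocks by hashing a few tags together. The union bound in this step runs over patterns of tags, which are far fewer than the choices of super items.

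Several ingredients have earlier sources. The use of spheres goes back to Behrend~\cite{behrend}, and was applied to induced matchings in~\cite{rs,ams}. Indeed, a graph made of many large induced matchings gives a design of the kind we need, with two tests per item. The graphs of Fischer et al.~\cite{fischer} have $v^{\Omega(1/\log\log v)}$ induced matchings of linear size on $v$ vertices, and using them would lose a factor $\log\log d$. We avoid this loss by allowing four tests per item. Our second step is the hypercube device of two-server private information retrieval~\cite{cgks}, and the composition resembles the recursion of Ambainis~\cite{ambainis}. The hashing step uses coordinate sampling as in~\cite{indykmotwani}. The lower bound adapts the method of~\cite{ruzsa,furedi}. The leading constant for two blocks rests on a quantitative form of an argument of Gargano, K\"orner and Vaccaro~\cite{gkv}.

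\section{Preliminaries}

\subsection{Super items}

Partition the items, from left to right, into sets of $d$ consecutive items, the last of which may be smaller. These sets are the \emph{super items of size $d$}. We write $(B,s)$ for the $s$th item of the $B$th super item. A super item is positive if it contains a positive item.

\subsection{Notations}

We write $[a]=\{1,\dots,a\}$, and $\log$ has base $2$. For a vector $s$ over a ring, $\|s\|^2=\sum_i s_i^2$, computed in that ring. Implied constants are absolute unless stated otherwise. A matrix with $t$ rows is \emph{strongly explicit} if each column can be generated in time $\poly(t,\log n)$. For $u\ge0$ and $0<x\le1$, the binomial theorem gives
\begin{equation}\label{eq:binom}
\sum_{0\le i\le u}\binom ti\le x^{-u}(1+x)^t\le x^{-u}e^{xt}.
\end{equation}

A binary matrix is \emph{$r$-disjunct} if no column is covered by the union of at most $r$ others. We use the following result of Indyk, Ngo and Rudra~\cite{inr}. For $N\ge2$ and $r\ge1$, there is an $r$-disjunct matrix with $N$ columns and $O(r^2\log N)$ rows, from whose outcomes up to $r$ positives can be found in time $\poly(r,\log N)$.

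\subsection{Problem definition}

A \emph{block} is a set of at most $d$ consecutive items, at an arbitrary location. Let $P$ be the set of positives, possibly empty. A design \emph{identifies} a class of sets $P$ if distinct sets in the class have distinct outcome vectors. We define two quantities:
\begin{enumerate}
\item $T(n,k,d)$ is the least number of tests that identifies all $P$ \emph{contained in} a union of at most $k$ blocks.
\item $\Tr(n,k,d)$ is the least number of tests that identifies all $P$ \emph{equal to} a union of at most $k$ blocks.
\end{enumerate}
The first is the model of~\cite{bcsv}, and the second extends Colbourn's model. Clearly $\Tr\le T\le n$. We prove lower bounds for $\Tr$ and upper bounds for $T$, so our results apply to both.

\section{Super items revisited}

The following notion describes what a design must do with its super items.

\begin{definition}\label{def:family}
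An \emph{$(N,d,r)$-family} consists of subsets $A_{B,s}$ of a finite ground set, for $B\in[N]$ and $s\in[d]$, with the following properties. Write $U_B=\bigcup_sA_{B,s}$.
\begin{enumerate}
\item For each $B$, the sets $A_{B,1},\dots,A_{B,d}$ are pairwise disjoint.
\item For each $(B,s)$ and each $R\subseteq[N]\setminus\{B\}$ with $|R|\le r$, we have $A_{B,s}\not\subseteq\bigcup_{B'\in R}U_{B'}$.
\end{enumerate}
Let $F(N,d,r)$ be the least size of the ground set of such a family.
\end{definition}

\begin{lemma}\label{lem:reduce}
For $k\ge2$ and $n\ge kd$,
\[
F(\lfloor n/d\rfloor,d,k-1)\le\Tr(n,k,d)\le T(n,k,d)\le F(\lceil n/d\rceil,d,2k).
\]
In the design for the last inequality, every negative item belongs to a negative test.
\end{lemma}

\begin{proof}
Take a design for $\Tr$. For each full super item $B$, let $A_{B,s}$ be the set of tests that contain $(B,s)$ and no earlier item of $B$. These sets are disjoint, and $U_B$ is the set of tests meeting $B$. Suppose that $A_{B,s}\subseteq\bigcup_{B'\in R}U_{B'}$, where $B\notin R$ and $|R|\le k-1$. Let $P$ consist of all items of the super items in $R$ and the first $s-1$ items of $B$. Then $P$ and $P\cup\{(B,s)\}$ have the same outcomes. Both are unions of at most $k$ blocks, which is a contradiction.

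For the last inequality, use the ground set of a family as the set of tests, and put item $(B,s)$ in the tests $A_{B,s}$. At most $2k$ super items are positive. Hence some test in $A_{B,s}$ meets no positive super item other than $B$. By disjointness, it contains no other item of $B$. If $(B,s)$ is negative, so is this test.
\end{proof}

Deleting sets shows that $F$ is nondecreasing in $N$ and $d$. We may also divide $[d]$ into $\lceil d/d'\rceil$ parts of size at most $d'$, and use a separate ground set for each part. Thus
\begin{equation}\label{eq:split}
F(N,d,r)\le\frac{2d}{d'}\,F(N,d',r)\qquad(1\le d'\le d).
\end{equation}
An $(N,1,r)$-family is the set of columns of an $r$-disjunct matrix. Taking $d'=1$ gives the \emph{direct design}, which has the order of the bound in~\cite{bcsv}:
\begin{equation}\label{eq:direct}
F(N,d,r)=O(r^2d\log N)\qquad(N\ge2).
\end{equation}

\section{Lower bound on the number of tests}

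\begin{theorem}\label{thm:lower}
For all $k\ge2$, $d\ge1$ and $n\ge kd$, we have $\Tr(n,k,d)=\Omega(\Lambda)$, with $\Lambda$ as in~\eqref{eq:Lambda}.
\end{theorem}

\subsection{Runs of bounded length}

\begin{lemma}\label{lem:lower}
If $r\ge1$ and $N\ge r+1$, then
\[
F(N,d,r)\ge\min\left\{\frac{Nd}{4},\ \frac{r^2d\log(Nd)}{48\log(2rd)}\right\}.
\]
\end{lemma}

\begin{proof}
Take a family on $t$ elements and put $u=\lceil8t/(dr^2)\rceil\ge1$. Call $(B,s)$ \emph{exposed} if $A_{B,s}$ has a subset of size at most $u$ that is contained in no $U_{B'}$ with $B'\ne B$. Such a subset is nonempty. It determines $B$, and then it determines $s$ by disjointness. Hence at most $\sum_{i=1}^u\binom ti$ pairs are exposed.

If $(B,s)$ is not exposed, $B\notin R$ and $|R|=i\le r$, then
\begin{equation}\label{eq:left}
\Big|A_{B,s}\setminus\bigcup_{B'\in R}U_{B'}\Big|>(r-i)u.
\end{equation}
Otherwise, the set on the left splits into at most $r-i$ parts of size at most $u$. Each part lies in some $U_{B'}$ with $B'\ne B$, contrary to Definition~\ref{def:family}.

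Suppose that fewer than $Nd/4$ pairs are exposed. Then more than $N/2$ indices $B$ have at least $d/2$ unexposed pairs. List $\lceil r/2\rceil$ of these indices. Each has at most $r/2$ predecessors in the list. By~\eqref{eq:left} and disjointness, each of their sets $U_B$ has more than $(d/2)(r/2)u$ elements outside the preceding ones. This gives $t>dr^2u/8\ge t$, a contradiction. Therefore
\[
\sum_{i=1}^u\binom ti\ge\frac{Nd}{4}.
\]

If $u=1$, this says that $t\ge Nd/4$. If $u\ge2$, apply~\eqref{eq:binom} with $x=1/(dr^2)$ to get
\[
Nd/4\le(dr^2)^ue^{u/8}\le(2rd)^{2u}.
\]
Hence $\log(Nd)\le3u\log(2rd)$. Since $u\ge2$ also implies $t\ge dr^2u/16$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemmas~\ref{lem:reduce} and~\ref{lem:lower} with $r=k-1\ge k/2$ and $N=\lfloor n/d\rfloor\ge k$. Here $Nd\ge\max\{2,n/2\}$, so $\log(Nd)\ge\frac12\log n$. Also $\log(2rd)\le2\log(kd)$.
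\end{proof}

\subsection{Runs of known length}

For one run, knowing the exact length saves tests~\cite{bcnn}. For $k\ge3$ and $n\ge(k+1)d$, the bound $\Omega(\Lambda)$ persists even if $P$ is a union of at most $k$ disjoint runs of \emph{exactly} $d$ items, where runs may be adjacent.

To see this, take such a design with $t$ tests, and use full super items of size $2d$. For $0\le s\le d$, let $V_{B,s}$ be the set of tests meeting items $s+1,\dots,s+d$ of $B$. For $s\in[d]$, put
\[
A_{B,s}=\big((V_{B,s-1}\setminus V_{B,s})\times\{0\}\big)\cup\big((V_{B,s}\setminus V_{B,s-1})\times\{1\}\big).
\]
For a test in the first difference, $s$ is its last item in the first half of $B$. For a test in the second, $s+d$ is its first item in the second half. So these sets are disjoint for each $B$.

Let $r=\lfloor(k-1)/2\rfloor$. If at most $r$ other sets $U_{B'}$ covered $A_{B,s}$, we could make those super items entirely positive with at most $2r$ runs. The two runs defining $V_{B,s-1}$ and $V_{B,s}$ would then be indistinguishable. Hence $2t\ge F(\lfloor n/(2d)\rfloor,d,r)$, and Lemma~\ref{lem:lower} gives $t=\Omega(\Lambda)$.

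\section{Separating an item from one other super item}\label{sec:tags}

\subsection{Overview}

In the next definition, a symbol stands for a super item and a seed for a position in it.

\begin{definition}
A \emph{tagging scheme} consists of finite sets $\Sigma$ of \emph{symbols} and $S$ of \emph{seeds}, a finite set of \emph{views}, a \emph{tag} $\tau(b,s)$ for each $b\in\Sigma$ and $s\in S$, and a permutation $\pi_{j,b}$ of $S$ for each view $j$ and symbol $b$. The \emph{rival of $(b,s)$ at $b'$ in view $j$} is the unique pair $(b',s')$ with
\[
\pi_{j,b'}(s')=\pi_{j,b}(s).
\]
We require that, whenever $b'\ne b$, the rival of $(b,s)$ at $b'$ has a tag different from $\tau(b,s)$ in at least one view.
\end{definition}

\begin{lemma}\label{lem:tag}
For every integer $m\ge2$, there is a tagging scheme with $m^m$ symbols, at most $m^{10m}$ seeds, four views and eight tags. Its permutations and tags can be evaluated in time $\poly(m)$.
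\end{lemma}

We construct two schemes and then compose them.

\subsection{The sphere scheme}

Let $Q=2m^3$, $\Sigma=\{0,\dots,m-1\}^m$ and $S=\Z_Q^m$. There are two views, $+$ and $-$. Put
\[
\pi_{\pm,b}(s)=s\pm b,\qquad \tau(b,s)=\|s\|^2\in\Z_Q.
\]
Let $\Delta=b-b'\ne0$. The two rivals of $(b,s)$ at $b'$ have seeds $s+\Delta$ and $s-\Delta$, and
\[
\|s+\Delta\|^2+\|s-\Delta\|^2=2\|s\|^2+2\|\Delta\|^2.
\]
As an integer, $2\|\Delta\|^2$ lies strictly between $0$ and $Q$. So the two rivals cannot both have tag $\|s\|^2$, and this is a tagging scheme with at most $Q$ tags.

\subsection{The cube scheme}

The symbols are the triples $\sigma\in[2m]^3$, and the seeds are the $3\times2m$ matrices $y$ over $\F_2$. Let $E_\sigma$ be the matrix whose ones are at $(i,\sigma_i)$ for $i=1,2,3$. There are two views, $0$ and $1$. Put
\[
\pi'_{0,\sigma}(y)=y,\qquad \pi'_{1,\sigma}(y)=y+E_\sigma,\qquad
\tau'(\sigma,y)=(y_{1,\sigma_1},y_{2,\sigma_2},y_{3,\sigma_3}).
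\]
Suppose that $\sigma_i\ne\sigma'_i$. The two rivals of $(\sigma,y)$ at $\sigma'$ have seeds $y$ and $y+E_\sigma+E_{\sigma'}$. These differ at $(i,\sigma'_i)$, so the two rivals have different tags. At least one of those tags differs from $\tau'(\sigma,y)$. This is a tagging scheme with $8m^3$ symbols, $2^{6m}$ seeds and eight tags.

\subsection{Composition and correctness}

\begin{proof}[Proof of Lemma~\ref{lem:tag}]
Writing elements of $\Z_Q$ with three digits in base $2m$, regard each tag of the sphere scheme as a symbol of the cube scheme. The composed scheme has the symbols $b$ of the sphere scheme. Its seeds are the pairs $(s,y)$, and its views are the pairs $(j,j')\in\{+,-\}\times\{0,1\}$. With $\sigma=\tau(b,s)$, its permutations and tags are
\[
(s,y)\longmapsto\big(\pi_{j,b}(s),\ \pi'_{j',\sigma}(y)\big)
\qquad\text{and}\qquad \tau'(\sigma,y).
\]
The first component of the image determines $s$ and hence $\sigma$. The second then determines $y$, so the map is a permutation.

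Fix $b\ne b'$ and $(s,y)$. Choose $j$ such that the sphere rival $(b',s')$ of $(b,s)$ has a tag $\sigma'\ne\sigma$. In view $(j,j')$, the rival of $(b,(s,y))$ at $b'$ has seed $(s',y')$, where $(\sigma',y')$ is the cube rival of $(\sigma,y)$ at $\sigma'$ in view $j'$. Since $\sigma'\ne\sigma$, some $j'$ gives $\tau'(\sigma',y')\ne\tau'(\sigma,y)$, as required.

The number of seeds is $(2m^3)^m2^{6m}=2^{7m}m^{3m}\le m^{10m}$. The evaluation time is immediate from the formulas.
\end{proof}

\subsection{Example}

Let $m=2$, so that $Q=16$. Take $b=(1,0)$, $b'=(0,1)$ and $s=(2,3)$, whose sphere tag is $13$. In view $+$, the rival has seed $(3,2)$ and the same tag. In view $-$, it has seed $(1,4)$ and tag $1$. In the composed views $(-,0)$ and $(-,1)$, the cube scheme therefore compares the distinct symbols $13$ and $1$. For every $y$, one of these two views gives different final tags.

\section{Improved algorithm for group testing with several blocks}

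\begin{theorem}\label{thm:upper}
Let $k\ge2$, $d\ge1$ and $n\ge kd$. There is a non-adaptive design with
\[
O\left(\frac{k^2d\log n}{\log(kd)}\,\log k\right)
\]
tests that identifies every set of positives contained in $k$ blocks, with decoding time $d\cdot\poly(k,\log n)$. Consequently, $T(n,k,d)=O(\Lambda\log k)$.
\end{theorem}

The last assertion follows from the first and from $T\le n$. For the proof, put
\[
N=\lceil n/d\rceil,\qquad r=2k,\qquad g=\lceil16\ln(4r)\rceil.
\]
If $d<2^{20g}$, then $\log(kd)=O(\log k)$. In this case the direct design, made of $d$ copies of the matrix of~\cite{inr}, has the required number of tests and decoding time. From now on we assume that $d\ge2^{20g}$. In particular, $d\ge k$.

\subsection{Encoding procedure}\label{sub:enc}

\emph{Step 1: encoding the super items.} Let $m\ge2$ be the largest power of two with $m^{10mg}\le d$, and put $\ell=m\log m$. Doubling $m$ multiplies $\ell$ by at most $4$, so $40g\ell>\log d$. Take the scheme of Lemma~\ref{lem:tag}, and denote its symbols, seeds, permutations and tags by $\Sigma$, $S$, $\pi_{j,b}$ and $\tau$. Number its views by $[4]$ and its tags by $[8]$. Identify $\Sigma$ with the field of size $q=2^\ell\ge4$.

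Let $L$ be the least multiple of $4g$ with $q^{L/4}\ge N$. Then
\begin{equation}\label{eq:L}
L\le4g+\frac{4\log N}{\ell}\le\frac{160\,g\log(Nd)}{\log d}.
\end{equation}
There is a linear code in $\Sigma^L$ of dimension $L/4$ and minimum distance at least $L/4$. Indeed, for a random generator matrix, the expected number of nonzero messages with an encoding of weight below $L/4$ is at most
\[
(q^{L/4}-1)\,2^Lq^{L/4}q^{-L}<1.
\]
Assign distinct codewords $c_B$ to the indices $B\in[N]$, by encoding the base-$q$ digits of $B-1$.

\emph{Step 2: choosing the cells.} Partition $[L]$ into $g$ sets $I_1,\dots,I_g$ of equal size. Put $Z=[L]\times[4]$ and $Z_a=I_a\times[4]$. A \emph{cell} is a tuple $(z_1,\dots,z_g,h)$, where $z_a\in Z_a$ and $h:[8]^g\to[4r]$. Its \emph{value} on a vector $\alpha\in[8]^Z$ is $h(\alpha(z_1),\dots,\alpha(z_g))$.

\begin{lemma}\label{lem:cells}
There is a list of $W=12L(r+1)+1$ cells with the following property. Let $\alpha\in[8]^Z$, and take at most $r$ further vectors, each differing from $\alpha$ in at least $L/4$ coordinates. Then some cell in the list has a value on $\alpha$ different from its value on each further vector.
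\end{lemma}

\begin{proof}
By repeating vectors, it suffices to consider exactly $r$ further vectors. Choose $z_1,\dots,z_g$ and $h$ uniformly and independently. For one further vector $\alpha'$, let $\rho_a$ be the fraction of $Z_a$ on which it differs from $\alpha$. Since $|Z_a|=4L/g$, we have $\sum_a\rho_a\ge g/16$. The two vectors agree on all of $z_1,\dots,z_g$ with probability
\[
\prod_a(1-\rho_a)\le e^{-g/16}\le\frac1{4r}.
\]
If they do not, their values coincide with probability $1/(4r)$. Thus a random cell fails for at least one of the $r$ vectors with probability at most $1/2$. All of $W$ independent cells fail with probability at most $2^{-W}$. There are at most $8^{4L(r+1)}=2^{W-1}$ choices of the vectors, so a union bound completes the proof.
\end{proof}

\emph{Step 3: forming the tests.} Put $d'=|S|^g\le d$, and identify $[d']$ with the tuples $s=(s_1,\dots,s_g)\in S^g$. The ground set is $[W]\times S^g\times[4r]$. The set $A_{B,s}$ has one element for each $\nu\in[W]$. If the $\nu$th cell is $(z_1,\dots,z_g,h)$ with $z_a=(i_a,j_a)$, this element is
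\begin{equation}\label{eq:test}
\Big(\ \nu,\quad \big(\pi_{j_a,\,c_B(i_a)}(s_a)\big)_{a=1}^g,\quad
h\big(\tau(c_B(i_1),s_1),\dots,\tau(c_B(i_g),s_g)\big)\ \Big).
\end{equation}
We pass from $d'$ to $d$ by~\eqref{eq:split}, and form tests as in Lemma~\ref{lem:reduce}. These tests are the second phase of the design. The first phase serves only to speed up decoding. It applies the $r$-disjunct matrix of~\cite{inr} to the $N$ super items.

\subsection{Correctness and the number of tests}

\begin{lemma}\label{lem:correct}
The sets defined by~\eqref{eq:test} form an $(N,d',r)$-family.
\end{lemma}

\begin{proof}
For fixed $B$ and $\nu$, the second component of~\eqref{eq:test} is a bijective function of $s$. This proves disjointness. It also shows that each $U_B$ has exactly one element with any given first two components.

Fix $(B,s)$ and a set $R$ of at most $r$ other indices. For $z=(i,j)\in Z_a$, define
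\[
\alpha(z)=\tau(c_B(i),s_a).
\]
For $B'\in R$, let $\alpha_{B'}(z)$ be the tag of the rival of $(c_B(i),s_a)$ at $c_{B'}(i)$ in view $j$. Whenever $c_B(i)\ne c_{B'}(i)$, the tagging property gives a view $j$ with $\alpha(i,j)\ne\alpha_{B'}(i,j)$. So each $\alpha_{B'}$ differs from $\alpha$ in at least $L/4$ coordinates.

Let $\nu$ index a cell given by Lemma~\ref{lem:cells} for these vectors, and consider the element~\eqref{eq:test} of $A_{B,s}$. Its third component is the value of the cell on $\alpha$. The only element of $U_{B'}$ with the same first two components comes from the tuple of rival seeds. Its third component is the value of the cell on $\alpha_{B'}$, which is different. Hence our element of $A_{B,s}$ lies in no $U_{B'}$ with $B'\in R$.
\end{proof}

By~\eqref{eq:split} and~\eqref{eq:L}, the number of tests in the second phase is at most
\[
\frac{2d}{d'}\cdot4rWd'=O(r^2dL)=O\left(\frac{k^2d\log k\,\log(Nd)}{\log d}\right).
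\]
Since $Nd\le2n$ and $d\ge k$, this is within the bound of Theorem~\ref{thm:upper}. So are the $O(k^2\log n)$ tests of the first phase, because $\log(kd)\le d\log k$.

\subsection{Decoding procedure and the decoding complexity}

\begin{algorithm}[ht]
\caption{Decoding procedure for positives contained in $k$ blocks.}
\label{alg}
\textbf{Input:} Outcomes of the two phases in Section~\ref{sub:enc}.\\
\textbf{Output:} The set of positives.
\begin{algorithmic}[1]
\State Decode the first phase to find the at most $2k$ positive super items.
\State For each item of these super items, compute its $W$ tests in the second phase.
\State Return those items for which all $W$ tests are positive.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} returns every positive item. By Lemmas~\ref{lem:reduce} and~\ref{lem:correct}, it returns no negative item. Step~1 takes time $\poly(k,\log n)$. The generator matrix and the cells are described by $\poly(k,\log n)$ bits, since $8^g=\poly(k)$. From this description, the tests of an item can be computed in time $\poly(k,\log n)$. At most $2kd$ items are examined. This completes the proof of Theorem~\ref{thm:upper}.

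\begin{corollary}
For every fixed $k\ge2$, both $T(n,k,d)$ and $\Tr(n,k,d)$ are $\Theta(d\log n/\log(2d))$ for all $d\ge1$ and $n\ge kd$, with constants depending only on $k$.
\end{corollary}

\begin{proof}
For $n\ge kd$, we have $kd\log n/\log(kd)=O(n)$. Hence, for fixed $k$, the quantity $\Lambda$ has the stated order. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\section{Strongly explicit algorithm for many blocks}

When $k$ is not too small, we can afford the tags of the sphere scheme without compressing them. They can then be combined with the polynomial construction of~\cite{ks}.

\begin{theorem}\label{thm:explicit}
Let $k\ge\max\{2,\log^2d\}$ and $n\ge kd$. There is a deterministic and strongly explicit design with
\[
O\left(k^2d\Big(\frac{\log n}{\log(kd)}\Big)^2\right)
\]
tests that identifies every set of positives contained in $k$ blocks. If also $n\le(kd)^C$ for a constant $C$, then $T(n,k,d)$ and $\Tr(n,k,d)$ are $\Theta(\min\{n,k^2d\})$, with constants depending only on $C$.
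\end{theorem}

\subsection{Encoding procedure}

Put $D=\lceil12\log n/\log(kd)\rceil$. Let $p$ be the least prime greater than $4kD$, so that $p\le8kD$. Let $X=\{0,1,\dots,4kD\}\subseteq\F_p$.

If $d<p$, then $p^D\ge(kd)^{D/2}\ge n$. Assign distinct polynomials $c_B$ over $\F_p$ of degree below $D$ to the super items, and put
\[
A_{B,s}=\{(x,s,c_B(x)):x\in X\}\qquad(s\in[d]).
\]

If $d\ge p$, put $m=\lfloor\log d/\log p\rfloor\ge1$ and $M=\lceil p^{1/4}\rceil$. Consider the vector polynomials $\sum_{i=1}^Db_ix^i$ with $b_i\in\{0,\dots,M-1\}^m$. Since $p^{2m}>d$ and $p^m>k$, their number is
\[
M^{mD}\ge(p^{3m})^{D/12}\ge(kd)^{D/12}\ge n.
\]
Assign distinct ones $c_B$ to the super items, and put
\[
A_{B,s}=\{(x,\ s+c_B(x),\ \|s\|^2):x\in X\}\qquad(s\in\F_p^m).
\]
Then pass from $p^m$ to $d$ by~\eqref{eq:split}. In both cases, the coefficients of $c_B$ are read from the digits of $B-1$, so the design is deterministic and strongly explicit.

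\subsection{Correctness and the number of tests}

Disjointness is clear in both cases. We claim that $|A_{B,s}\cap U_{B'}|\le2D$ for $B'\ne B$. In the first case, this holds because $c_B-c_{B'}$ has fewer than $D$ roots. In the second, the element of $A_{B,s}$ indexed by $x$ lies in $U_{B'}$ exactly when
\begin{equation}\label{eq:poly}
\|s+c_B(x)-c_{B'}(x)\|^2-\|s\|^2=0.
\end{equation}
Let $\Delta x^i$, with $1\le i\le D$, be the leading term of $c_B-c_{B'}$. As an integer,
\[
0<\|\Delta\|^2\le m(M-1)^2<\sqrt p\,\log d\le\sqrt{pk}<p.
\]
So the left side of~\eqref{eq:poly} is a polynomial in $x$ of degree exactly $2i$, and the claim follows.

Since $|A_{B,s}|=4kD+1$, no $2k$ other sets $U_{B'}$ cover $A_{B,s}$. Lemma~\ref{lem:reduce} gives a design with at most $2d|X|p=O(k^2dD^2)$ tests. If $n\le(kd)^C$, then $D$ is bounded. The better of this design and individual testing then matches Theorem~\ref{thm:lower}. This proves Theorem~\ref{thm:explicit}.

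\section{The leading constant for two blocks}

\begin{theorem}\label{thm:two}
As $d\to\infty$, uniformly over all $n$ with $\log n\ge d^9$, both $T(n,2,d)$ and $\Tr(n,2,d)$ equal
\[
(1+o(1))\,\frac{d\log n}{\log d}.
\]
\end{theorem}

\subsection{Lower bound}

In an $(N,d,1)$-family on $t$ elements, each $B$ has a set $A_{B,s}$ of size at most $t/d$. These $N$ sets are distinct, by Definition~\ref{def:family}. Applying~\eqref{eq:binom} with $x=1/d$ gives $N\le(ed)^{t/d}$. By Lemma~\ref{lem:reduce},
\[
\Tr(n,2,d)\ge\frac{d\log\lfloor n/d\rfloor}{\log(ed)}=(1-o(1))\,\frac{d\log n}{\log d}.
\]

\subsection{Aligned blocks}

The limiting rate of $(N,v,1)$-families, for fixed $v$, is a Sperner capacity of the kind determined in~\cite{gkv}. We need control of the length as well, so we give a direct proof.

\begin{lemma}\label{lem:aligned}
As $v\to\infty$, there are integers $N_0$ with $\log N_0=(1+o(1))v^8\log v$ and $F(N_0,v,1)\le(1+o(1))v^9$.
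\end{lemma}

\begin{proof}
Let $z=\lceil v/\log v\rceil$, and let $\Phi$ be the set of injections $[v]\to[v+z]$. For each $s\in[v]$, the restriction of $\varphi\in\Phi$ to $[v]\setminus\{s\}$ has $K=|\Phi|/(z+1)\le(2v)^v$ possible values. Number these values by $\Z_K$, and let $a_s(\varphi)$ be the number of the restriction. Two distinct injections with the same restriction differ only at $s$. Therefore
\begin{equation}\label{eq:inj}
\varphi\ne\varphi'\ \text{ and }\ a_s(\varphi)=a_s(\varphi')\quad\Longrightarrow\quad\varphi(s)\notin\varphi'([v]).
\end{equation}

Let $G=[v^4]^2$ and $p_s=(s,s^2)$. For an array $B=(B_u)_{u\in G}\in\Phi^G$, define its \emph{syndrome} to be the list of sums
\[
\sum_{s:\ y-p_s\in G}a_s(B_{y-p_s})\in\Z_K,\qquad y\in[v^4+v^2]^2.
\]
There are at most $K^{v^8+3v^6}$ syndromes. Hence some syndrome is shared by at least
\[
(z+1)^{v^8}K^{-3v^6}=2^{(1+o(1))v^8\log v}
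\]
arrays. Let $N_0$ be the ceiling of the left side, and keep $N_0$ of these arrays. Put $A_{B,s}=\{(u,B_u(s)):u\in G\}$. The ground set has $v^8(v+z)=(1+o(1))v^9$ elements. Disjointness holds because each $B_u$ is injective.

Fix two of the arrays, $B\ne B'$, and fix $s$. The linear function $f(y_1,y_2)=2sy_1-y_2$ satisfies $f(p_s)-f(p_{s'})=(s-s')^2$. Among the points $u\in G$ with $B_u\ne B'_u$, choose one that maximizes $f$, and put $y=u+p_s$. For $s'\ne s$, we have $f(y-p_{s'})>f(u)$. So the arrays agree at $y-p_{s'}$ whenever this point lies in $G$. Equality of the syndromes at $y$ now gives $a_s(B_u)=a_s(B'_u)$. By~\eqref{eq:inj}, the element $(u,B_u(s))$ of $A_{B,s}$ is not in $U_{B'}$.
\end{proof}

\subsection{Encoding procedure}

Two blocks can meet four super items, so Lemma~\ref{lem:aligned} does not apply directly. We use a Gray code to make neighboring super items almost identical.

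Put $\eta=\lceil\sqrt d\,\rceil$ and $v=d+2\eta$, and use super items of size $v$. Take $N_0$ from Lemma~\ref{lem:aligned}, and let $L=\lceil\log n/\log N_0\rceil$. Assign distinct words $c_B\in[N_0]^L$ to the super items in reflected Gray code order, so that neighbors differ in one coordinate. At most $(LN_0)^4$ words lie within Hamming distance $4$ of a given word, including itself. We can therefore color the words greedily with $(LN_0)^4$ colors so that distinct words at distance at most $4$ have different colors. The design has three parts.
\begin{enumerate}
\item Cut the items into consecutive \emph{pieces} of size $\eta$. A block meets at most $\eta+1$ pieces. Treating pieces as items, apply the direct design of Lemma~\ref{lem:reduce} and~\eqref{eq:direct} for two blocks of size $\eta+1$.
\item For each $i\in[L]$, take a separate copy of the family of Lemma~\ref{lem:aligned}. Put item $(B,s)$ in the tests $A_{c_B(i),s}$ of this copy.
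\item Take an $((LN_0)^4,v,3)$-family from~\eqref{eq:direct}. Put item $(B,s)$ in the tests indexed by the color of $c_B$ and by $s$.
\end{enumerate}

\subsection{Correctness and the number of tests}

It suffices to show that every negative item $x=(B,s)$ belongs to a negative test. If the piece of $x$ contains no positive, Part~1 provides such a test.

Otherwise, enlarge each of the two blocks to the union of the pieces it meets, repeating a block if there is only one. This gives intervals $J$ and $J'$, each of at most $v$ items, whose union contains all positives and $x$. Say $x\in J$. Then $J$ lies in $B\cup B_1$, where $B_1$ is $B$ or a neighbor of $B$. Likewise, $J'$ lies in $B'\cup B'_1$, where $B'_1$ is $B'$ or a neighbor of $B'$.

Suppose that $c_B$ and $c_{B'}$ differ in at least three coordinates. Then some coordinate $i$ satisfies
\[
c_{B_1}(i)=c_B(i)\ne c_{B'}(i)=c_{B'_1}(i).
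\]
In the $i$th copy in Part~2, choose a test in $A_{c_B(i),s}\setminus U_{c_{B'}(i)}$. It contains $x$ and no item of $J'$. Within $B\cup B_1$, it contains only items in position $s$. As $|J|\le v$, the only such item in $J$ is $x$. So the test is negative.

Suppose instead that $c_B$ and $c_{B'}$ differ in at most two coordinates. Then the words of $B,B_1,B',B'_1$ are pairwise within distance $4$, so distinct super items among them have distinct colors. Part~3 provides a test that contains $x$ and no other item of these super items. This test is negative.

Since $\log n\ge d^9$, we have $\log n/\log N_0\to\infty$. The number of tests in Part~2 is thus at most
\[
(1+o(1))Lv^9=(1+o(1))\,\frac{d\log n}{\log d}.
\]
Part~1 has $O(\sqrt d\log n)$ tests, and Part~3 has $O(d\log\log n+d^9\log d)$ tests. Both numbers are $o(d\log n/\log d)$, uniformly in the stated range. This proves Theorem~\ref{thm:two}.

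\section{Conclusion}

We have determined the number of zero-error non-adaptive tests for $k\ge2$ blocks of consecutive positives up to a factor $O(\log k)$, for every block size $d$ and every $n\ge kd$. For a fixed number of blocks, the answer is $\Theta(d\log n/\log(2d))$, in contrast to $\Theta(d+\log n)$ for one run. We have not removed the factor $\log k$ in general. Doing so would include the classical problem for disjunct matrices. It also remains to find the leading constant for three or more blocks, and to obtain the saving of Theorem~\ref{thm:upper} with constants small enough for practical block sizes.

\end{document}
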